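# An Attainable Efficiency Bound for the Fuzzy Regression Discontinuity Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest worst-case asymptotic mean squared error of any linear smoother is derived for the fuzzy regression discontinuity design over Sobolev classes. It calls for four bandwidths, attached to canonical combinations of the outcome and the treatment, and the Wald ratio can miss it by an arbitrarily large factor. An explicit estimator has an actual, untrimmed mean squared error that is asymptotically no larger than this bound. This holds uniformly over all treatment effects and all positive first-stage jumps, however small. No estimator can lower the bound by more than a factor of 5/4. Under bounded second derivatives, a local linear version is minimax within a factor of 2.

## 1 Introduction

In the fuzzy regression discontinuity (FRD) design of Hahn, Todd and van der Klaauw (2001) (hereafter HTV), a treatment effect equals the jump in the mean outcome divided by the jump in the treatment probability. The standard estimator is the Wald ratio of two jumps obtained by local linear regression (LLR). Its bandwidths minimize an asymptotic approximation (AMSE) to the mean squared error (MSE). Imbens and Kalyanaraman (2012) select one bandwidth. Arai and Ichimura (2016) (hereafter AI) select one for each side and remark that four could be used.

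This approach leaves two questions open. The first is how small the AMSE can be when the outcome and the treatment need not share their weights. The second is whether any estimator really has that MSE. The Wald ratio does not: its variance is infinite, which is why AI report trimmed errors. Moreover, the delta method behind the AMSE fails when the first-stage jump is small (Feir, Lemieux and Marmer, 2016).

This paper answers both questions. Over Sobolev classes of any integer order, the minimal worst-case AMSE is given by a matrix geometric mean of the error covariance and the smoothness bound. We construct an estimator whose exact MSE is at most $1+o(1)$ times this quantity, with no lower bound on the first stage other than its sign. The two answers are linked. The optimal bandwidths give bias and variance the same shares in every direction. Under this balance the delta-method formula is an upper bound on the risk of a suitable estimator, and without it the formula can be unattainable.

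The closest earlier work is as follows. Armstrong and Kolesár (2018) and Imbens and Wager (2019) apply the minimax theory of linear functionals (Donoho, 1994) to the sharp design. Noack and Rothe (2024) give FRD confidence sets that allow for smoothing bias and a weak first stage. Lane (2026) proves that the Wald ratio has no integer moments, and restores them with modifications in the style of Fuller (1977) that are first-order equivalent to it. Chamberlain (2007) and Andrews and Armstrong (2017) study instrumental variables models without smoothing bias, under a bounded loss and under unbiasedness, respectively. None of these papers gives an efficiency bound for FRD point estimation or bounds its MSE uniformly in the first stage.

## 2 Efficient Estimation in the FRD Design

Let $(Y_i,D_i,X_i)$, $i=1,\dots,n$, be i.i.d. with law $P$. They are the outcome, a binary treatment and the assignment variable, with the cut-off at zero. Write $W_i=(Y_i,D_i)'$. The index $j=+,-$ is also read as $\pm1$. For $0<x\le1$ let
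$$m_j(x)=E(W_i\mid X_i=jx),\qquad \Sigma_j(x)=\mathrm{Var}(W_i\mid X_i=jx),$$
with limits $m_j(0)$ and $\Sigma_j$ at zero. Define
$$\mu=(\tau_Y,\tau_D)'=m_+(0)-m_-(0),\qquad \tau=\tau_Y/\tau_D,\qquad \ell=(1,-\tau)'.$$
Under the conditions of HTV, $\tau$ is the local average treatment effect. Fix $L>1$ and $0<\alpha<1/2$.

**Assumption 1.** (i) $X_i$ has a density $f$ on $[-1,1]$ with $f_0=f(0)\in[1/L,L]$ and $|f(x)-f_0|\le L|x|^\alpha$. (ii) The eigenvalues of $\Sigma_j$ lie in $[1/L,L]$, and $\|\Sigma_j(x)-\Sigma_j\|\le Lx^\alpha$. (iii) $E(|W_i-m_j(x)|^6\mid X_i=jx)\le L$.

**Assumption 2.** $\tau_D>0$.

**Assumption 3.** One of the following holds, for known positive definite matrices $B_+$ and $B_-$.

- **(S)** For an integer $s\ge1$, $m_j^{(s-1)}$ is absolutely continuous and
$$J(m):=\sum_j\int_0^1 m_j^{(s)}(x)'B_j^{-1}m_j^{(s)}(x)\,dx\le1 .$$
- **(H)** $m_j^{(1)}$ is absolutely continuous, the two components of $m_j^{(2)}$ are bounded in absolute value by $M_{Yj}$ and $M_{Dj}$, and $B_j=\mathrm{diag}(M_{Yj}^2,M_{Dj}^2)$. Here we set $s=2$.

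Assumption 2 says only that we know which side of the cut-off encourages treatment. Case (H) is the class used by Noack and Rothe (2024). For a given case, let $\mathcal P$ be the set of all laws satisfying Assumptions 1–3. Neither $|\tau|$ nor $1/\tau_D$ is bounded on $\mathcal P$.

We use the following constants and kernels on $[0,\infty)$.

| Case | $r$ | $\gamma$ | $\delta$ | $K(u)$ |
|---|---|---|---|---|
| (S) | $1-1/(2s)$ | $1/\sin\{\pi/(2s)\}$ | $1$ | $K_s(u)$ |
| (H) | $4/5$ | $6$ | $60$ | $(1-u)_+$ |

The kernel $K_s$ is given in the Supplemental Material. For example, $K_2(u)=\sqrt2\,e^{-u/\sqrt2}\cos(u/\sqrt2)$.

### 2.1 Optimal Bandwidths and the Efficiency Bound

Choose $V_j=(v_{j1},v_{j2})$ with $\Sigma_j=V_jV_j'$ and $B_j=V_j\,\mathrm{diag}(\lambda_{j1},\lambda_{j2})V_j'$. Let $a_{jk}'$ be the $k$th row of $V_j^{-1}$. The two *canonical variables* $a_{jk}'W_i$ on side $j$ are uncorrelated at the cut-off.

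**Definition 1.** The *canonical bandwidth* for $a_{jk}'W_i$ is $h_{jk}=\{\delta/(nf_0\lambda_{jk})\}^{1-r}$. With $\omega_{jk}=\gamma/(nf_0h_{jk})$, let
$$\Omega_n=\sum_{j,k}\omega_{jk}v_{jk}v_{jk}'=\frac{\gamma\,\delta^{r-1}}{(nf_0)^r}\sum_j\Sigma_j^{1/2}\bigl(\Sigma_j^{-1/2}B_j\Sigma_j^{-1/2}\bigr)^{1-r}\Sigma_j^{1/2},\qquad \mathcal R_n(P)=\frac{\ell'\Omega_n\ell}{\tau_D^2}.\tag{1}$$

Each term in the last sum is a weighted geometric mean of $\Sigma_j$ and $B_j$ (Kubo and Ando, 1980).

The delta method reduces a ratio of linear smoothers to a linear smoother of $W_i$ with weight functions $w_j:[0,\infty)\to\mathbb R^2$. For instance, a Wald ratio with weight functions $k_{Yj}$ and $k_{Dj}$ has $w_j=(k_{Yj},-\tau k_{Dj})'$. In case (S) the worst-case AMSE is
$$AMSE_n(w)=\frac1{\tau_D^2}\left[\sup_{J(m)\le1}\Bigl\{\sum_j j\Bigl(\int w_j'm_j-\ell'm_j(0)\Bigr)\Bigr\}^2+\frac1{nf_0}\sum_j\int w_j'\Sigma_jw_j\right].\tag{2}$$
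In (2), $\ell$ is held fixed and all integrals, including those in $J$, run over $[0,\infty)$. We allow any square integrable $w_j$ with $\int|w_j(x)|(1+x)^s\,dx<\infty$, even if it depends on $\tau$.

**Theorem 1.** *In case (S), the following hold.*

*(i) $\min_w AMSE_n(w)=\mathcal R_n(P)$. The minimum is attained by $w_j(x)=\sum_k(\ell'v_{jk})\,a_{jk}K(x/h_{jk})/h_{jk}$.*

*(ii) Over common weights, $w_j=k_j\ell$ with $k_j$ scalar, the minimum is*
$$\mathcal R_n^c(P)=\frac{\gamma}{\tau_D^2(nf_0)^r}\sum_j(\ell'\Sigma_j\ell)^r(\ell'B_j\ell)^{1-r}.$$
*This exceeds $\mathcal R_n(P)$ unless $B_j\ell$ is proportional to $\Sigma_j\ell$ on both sides.*

*(iii) Let $\Sigma_+=\Sigma_-$ and $B_j=\mathrm{diag}(B_Y,B_D)$. Let $\rho$ be the correlation of $Y_i-\tau D_i$ and $D_i$ at the cut-off. Then $\mathcal R_n/\mathcal R_n^c\to(1-\rho^2)^r$ as $B_D/B_Y\to0$.*

Part (ii) covers the estimator of AI at every pair of bandwidths. At $\tau=0$ it covers every Wald ratio, including those with four bandwidths. Part (iii) shows that their loss is unbounded. The reason is that a smooth first stage can be estimated on a wide window, and its residual then serves as a control variate for the outcome on a narrow one.

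The optimal weights estimate the vector $\mu$ without using $\tau$. This matters because a weak first stage gives no reliable pilot estimate of $\tau$. The proof also shows that this estimate of $\mu$ has asymptotic variance $r\Omega_n$ and a bias $b$ with $b'\Omega_n^{-1}b\le1-r$.

### 2.2 The Ratio of Two Biased Estimates

We next replace the division in the Wald ratio.

**Definition 2.** Let $\kappa=1+2r$, and put
$$g_0(x)=\int_0^\infty e^{-tx-\kappa t^2/2}\,dt,\qquad g(x)=\min\{g_0(x),6\}.$$
For $\xi\in\mathbb R^2$ and a positive definite $\Omega$, let $\tau_0=\Omega_{12}/\Omega_{22}$, $\sigma_2=\Omega_{22}^{1/2}$ and
$$T(\xi,\Omega)=\tau_0+\frac{\xi_1-\tau_0\xi_2}{\sigma_2}\,g\Bigl(\frac{\xi_2}{\sigma_2}\Bigr).$$

The function $g_0$ is a rescaled Mills ratio, and $T$ is close to $\xi_1/\xi_2$ when $\xi_2/\sigma_2$ is large. With $\kappa=1$ and no cap, $T$ is the unbiased estimator of Andrews and Armstrong (2017), which builds on Voinov and Nikulin (1993) and has infinite variance. Our $\kappa$ is tied to the variance share $r$.

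**Theorem 2.** *Let $\mu=(\tau\tau_D,\tau_D)'$, where $\tau\in\mathbb R$ and $\tau_D>0$ are unknown.*

*(i) Let $1/2\le r<1$. If $\xi\sim N(\mu+b,r\Omega)$ and $b'\Omega^{-1}b\le1-r$, then*
$$E\{T(\xi,\Omega)-\tau\}^2\le\frac{\ell'\Omega\ell}{\tau_D^2}.$$

*(ii) Suppose instead that $\xi\sim N(\mu+b,\mathrm{diag}(1,\tfrac1{12}))$ with $b_1=0$ and $|b_2|\le1$. Then every estimator has, at some $(\mu,b)$, an MSE above the worst-case delta-method value $(1+\tfrac{13}{12}\tau^2)/\tau_D^2$.*

Part (i) has no remainder term, although the bias may exceed the first stage and reverse its sign. Part (ii) shows that the balance between bias and variance cannot be dropped. It describes an undersmoothed numerator and an oversmoothed denominator.

### 2.3 A Feasible Estimator and Its Optimality

Use the first $n_0$ observations, where $n_0\to\infty$ and $n_0/n\to0$, to obtain the pilot estimates $\hat f_0$ and $\hat\Sigma_j$ described in the Supplemental Material. Hats denote the quantities of Section 2.1 computed from them.

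For each $(j,k)$, fit a local polynomial of degree $s-1$ to the remaining observations with $0<jX_i\le1$. With $p(u)=(1,u,\dots,u^{s-1})'$ and $u_i=|X_i|/\hat h_{jk}$, its weights are
$$w_{ijk}=\frac{p(0)'\hat\Gamma_{jk}^{-1}p(u_i)K(u_i)}{n\hat h_{jk}},\qquad \hat\Gamma_{jk}=\frac1{n\hat h_{jk}}\sum_ip(u_i)p(u_i)'K(u_i).$$
This is the LLR when $s=2$. The proposed estimator is
$$\hat\mu=\sum_{j,k}j\,\hat v_{jk}\sum_iw_{ijk}\,\hat a_{jk}'W_i,\qquad \hat\tau=T(\hat\mu,\hat\Omega_n).\tag{3}$$
Let $\mathcal E$ be the event that the smallest singular value of every $\hat\Gamma_{jk}$ is at least $1/(2L)$ times that of $\Gamma=\int pp'K$. Outside $\mathcal E$ we set $\hat\tau=0$.

The next theorem is the main result. Its expectations are unconditional and untrimmed. In case (S), $\mathcal P(\bar J)$ denotes the model with $J(m)\le1$ replaced by $J(m)\le\bar J$.

**Theorem 3.** *(i) In cases (S) and (H),*
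$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\ \frac{E_P(\hat\tau-\tau)^2}{\mathcal R_n(P)}\le1 .$$
*(ii) In case (S), for all $\bar J>0$ and $\epsilon>0$, the same upper limit over $\{P\in\mathcal P(\bar J):\tau_D\ge\epsilon\}$ is at most $r+(1-r)\bar J$.*

We finally compare $\hat\tau$ with all estimators. Let $P_0$ be any law satisfying Assumptions 1 and 2 with a constant smaller than $L$. Suppose its conditional law of $W_i$ given $X_i=x$ has bounded support and is constant on each of $[-1,0)$ and $(0,1]$. For any $\epsilon>0$ let $\mathcal N=\{P:|dP/dP_0-1|\le\epsilon\}$.

**Theorem 4.** *Let $\tilde\tau_n$ be any sequence of estimators.*

*(i) We have*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P\cap\mathcal N}\frac{E_P(\tilde\tau_n-\tau)^2}{\mathcal R_n(P)}\ge\begin{cases}4/5&\text{in case (S),}\\ 1/2&\text{in case (H).}\end{cases}$$

*(ii) In case (S), suppose that for every $\bar J>0$ the upper limit of this supremum, taken over $\mathcal P(\bar J)\cap\mathcal N$, is at most $C_0\{r+(1-r)\bar J\}$. Then $C_0\ge1$.*

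The lower bound is local. Hence (1) has the right dependence on $\tau$, $\tau_D$, $\Sigma_j$ and $B_j$, up to the stated numerical factor. Part (ii) shows that the constant 1 is exact among all estimators if the guarantee must also cover a misjudged smoothness bound, as in Theorem 3(ii).

The results have three limits. First, $B_j$ must be supplied, as in the bias-aware methods cited above. Second, we do not determine the exact minimax constant over a single ball: it lies in $[4/5,1]$ in case (S) and in $[1/2,1]$ in case (H). Third, $\mathcal R_n$ does not vanish when $\tau_D=O(n^{-r/2})$, so Theorem 3 bounds the risk there without giving consistency.

## 3 Numerical Illustration

Table 1 evaluates the formulas of Theorem 1; it is not a simulation. We take $s=2$, $\tau=0$, the same covariance on both sides and $B_j=\mathrm{diag}(B_Y,B_D)$. The number $\eta=(B_D/\sigma_D^2)/(B_Y/\sigma_Y^2)$ is the relative roughness of the first stage, where $\sigma_Y^2$ and $\sigma_D^2$ are the conditional variances.

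**Table 1.** The bound relative to the best Wald ratio, $\mathcal R_n/\mathcal R_n^c$

| | $\eta=1$ | $\eta=0.1$ | $\eta=0.01$ | $\eta\to0$ |
|---|---|---|---|---|
| $\rho=0.50$ | 0.975 | 0.930 | 0.883 | 0.806 |
| $\rho=0.80$ | 0.927 | 0.793 | 0.663 | 0.465 |
| $\rho=0.95$ | 0.878 | 0.655 | 0.457 | 0.174 |

The gain is small under mild selection into treatment. It is large when selection is strong and the first stage is smooth. The comparison favors the Wald ratio, since it is credited with its AMSE while its MSE is infinite.

---

# Supplemental Material

Section A collects facts about the kernels, Section B proves the theorems, and Section C describes the pilot estimates. Several tools are classical. The kernel $K_s$ is the boundary form of the spline kernel (Silverman, 1984), and splines are minimax among linear estimators (Li, 1982). Simultaneous diagonalization is familiar from vector splines (Fessler, 1991). The lower bounds use a hardest one-dimensional subfamily, as in Donoho (1994).

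## A Kernels and Least Favorable Functions

Let $K^*(u)=p(0)'\Gamma^{-1}p(u)K(u)$ be the equivalent kernel, and let
$$\bar K(u)=\frac1{(s-1)!}\int_u^\infty K^*(v)(v-u)^{s-1}dv .$$
Taylor's formula gives
$$\int K^*\phi=\phi(0)+\int\bar K\phi^{(s)}.\tag{4}$$
We claim that
$$\|K^*\|_2^2=r\gamma,\qquad \|\bar K\|_2^2=(1-r)\gamma\ \text{ in case (S)},\qquad \|\bar K\|_1=1/20\ \text{ in case (H)}.\tag{5}$$
In case (H), $K^*(u)=6(1-2u)(1-u)$ and $\bar K(u)=-u(1-u)^3$ on $[0,1]$, and (5) follows by integration.

In case (S), let $z_k=\exp\{\mathrm i\pi(s+2k-1)/(2s)\}$ for $k=1,\dots,s$. These have negative real parts and satisfy $z_k^{2s}=(-1)^{s+1}$. Put
$$\Pi(z)=\prod_k(z-z_k),\qquad G(u)=\sum_k\frac{e^{z_ku}}{\Pi^{(1)}(z_k)},\qquad K_s=-G^{(s)}.$$
The function $G$ has Laplace transform $1/\Pi$. Hence its derivatives of order below $s-1$ vanish at zero, $G^{(s-1)}(0)=1$, and $K_s(0)=-\sum_kz_k=\gamma$. Integration by parts gives
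$$\int K_s\phi=\phi(0)+(-1)^{s-1}\int G\phi^{(s)}.$$
Thus $K_s$ integrates to one, its moments of orders $1,\dots,s-1$ vanish, and its $s$th moment does not, since $\int G=1/\Pi(0)$. It follows that $\Gamma$ is invertible, $K^*=K_s$, $\bar K=(-1)^{s-1}G$ and $K_s^{(s)}=-\bar K$.

Since $|\Pi(\mathrm it)|^2=1+t^{2s}$, Plancherel's theorem gives $\|\bar K\|_2^2=\gamma/(2s)$. Taking $\phi=K_s$ in (4) gives $\|K_s\|_2^2=\gamma-\|\bar K\|_2^2$. This proves (5).

**A bias bound.** For any functions $\bar K_{jk}$, put
$$b_{jk}=h_{jk}^{s-1}\int\bar K_{jk}(x/h_{jk})\,a_{jk}'m_j^{(s)}(x)\,dx,\qquad b=\sum_{j,k}j\,b_{jk}v_{jk}.$$
Then
$$b'\Omega_n^{-1}b\le\sum_{j,k}\frac{b_{jk}^2}{\omega_{jk}}\le\begin{cases}J(m)\max_{j,k}\|\bar K_{jk}\|_2^2/\gamma&\text{in case (S),}\\ 80\max_{j,k}\|\bar K_{jk}\|_1^2&\text{in case (H).}\end{cases}\tag{6}$$
The first inequality is Cauchy–Schwarz. For the second, in case (S) use Cauchy–Schwarz, $\lambda_{jk}h_{jk}^{2s-1}=\omega_{jk}/\gamma$, and $z'B_j^{-1}z=\sum_k(a_{jk}'z)^2/\lambda_{jk}$. In case (H) use $(a_{jk}'m_j^{(2)})^2\le2a_{jk}'B_ja_{jk}=2\lambda_{jk}$ and $\lambda_{jk}h_{jk}^4=10\omega_{jk}$. The argument is algebraic, so (6) also holds for the hatted quantities.

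**Least favorable functions.** Let $\ell_{jk}=\ell'v_{jk}$ and $Q=\ell'\Omega_n\ell=\sum_{j,k}\ell_{jk}^2\omega_{jk}$. Take $\psi=K_s/\gamma$ in case (S) and $\psi(u)=(1-u)_+^2$ in case (H). Define
$$q_j(x)=j\sum_k\ell_{jk}\,\omega_{jk}\,v_{jk}\,\psi(x/h_{jk}).$$
Let $\mathcal I=\gamma\int\psi^2$, which is $r$ in case (S) and $6/5$ in case (H). Substitution gives
$$\sum_jj\,\ell'q_j(0)=Q,\qquad nf_0\sum_j\int_0^\infty q_j'\Sigma_j^{-1}q_j=\mathcal IQ,\tag{7}$$
$$\sum_j\int_0^\infty q_j^{(s)\prime}B_j^{-1}q_j^{(s)}=(1-r)Q\ \text{ in case (S)},\qquad q_j^{(2)\prime}B_j^{-1}q_j^{(2)}\le\tfrac25Q\ \text{ in case (H)}.\tag{8}$$

## B Proofs

**Proof of Theorem 1.** (i) For the stated weights, (5) shows that the variance term in the bracket of (2) is $rQ$. By (4)–(6), the bias term is at most $(1-r)Q$.

For arbitrary weights, call the two terms $\bar b^2$ and $\mathcal V$. By (7), (8) and Cauchy–Schwarz,
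$$Q\le\Bigl|\sum_jj\int w_j'q_j\Bigr|+\bar b\sqrt{(1-r)Q}\le\sqrt{\mathcal VrQ}+\bar b\sqrt{(1-r)Q}\le\sqrt{(\mathcal V+\bar b^2)Q}.$$
Hence $\mathcal V+\bar b^2\ge Q$.

(ii) With common weights, (2) depends on $m_j$ only through $\phi_j=\ell'm_j$. These range exactly over the set $\sum_j\int(\phi_j^{(s)})^2/(\ell'B_j\ell)\le1$. One inclusion is Cauchy–Schwarz, and for the other take $m_j=\phi_jB_j\ell/(\ell'B_j\ell)$. The proof of (i), in dimension one with the scalars $\ell'\Sigma_j\ell$ and $\ell'B_j\ell$, gives $\mathcal R_n^c$. By Hölder's inequality,
$$\sum_k\ell_{jk}^2\lambda_{jk}^{1-r}\le\Bigl(\sum_k\ell_{jk}^2\Bigr)^r\Bigl(\sum_k\ell_{jk}^2\lambda_{jk}\Bigr)^{1-r}=(\ell'\Sigma_j\ell)^r(\ell'B_j\ell)^{1-r}.$$
Equality holds exactly when $\lambda_{jk}$ is constant over those $k$ with $\ell_{jk}\ne0$, that is, when $B_j\ell\propto\Sigma_j\ell$.

(iii) The geometric mean is continuous in $B_D$ up to zero. At $B_D=0$, the matrix $\Sigma_j^{-1/2}B_j\Sigma_j^{-1/2}$ has rank one and trace $B_Y/\sigma^2$, where $\sigma^2=1/(\Sigma_j^{-1})_{11}$. The mean is then $\mathrm{diag}(B_Y^{1-r}\sigma^{2r},0)$. Finally, $\sigma^2=(1-\rho^2)\ell'\Sigma_j\ell$, because $Y_i$ and $Y_i-\tau D_i$ have the same residual when regressed on $D_i$. ∎

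**Proof of Theorem 2.** (i) *Step 1: standardization.* Let $\sigma_1^2=\Omega_{11}-\Omega_{12}^2/\Omega_{22}$. Let $\Xi$ be the matrix with rows $(1,-\tau_0)/\sigma_1$ and $(0,1)/\sigma_2$, so that $\Xi\Omega\Xi'=I_2$. Put
$$\Delta=\frac{\tau_D}{\sigma_2},\qquad \beta=\frac{(\tau-\tau_0)\sigma_2}{\sigma_1},\qquad \vartheta=\frac{(1,\beta)}{\sqrt{1+\beta^2}},\qquad e=\Xi(\xi-\mu).$$
Then $\Xi\mu=(\beta\Delta,\Delta)'$ and $\ell'\Omega\ell=\sigma_1^2(1+\beta^2)$. With $A=\Delta g(\Delta+e_2)$,
$$\frac{\tau_D(T-\tau)}{\sqrt{\ell'\Omega\ell}}=F(e,\Delta,\vartheta):=\vartheta_1e_1A+\vartheta_2\Delta(A-1).\tag{9}$$
Writing $b$ for $\Xi b$, we have $e\sim N(b,rI_2)$ and $|b|^2\le1-r$. We must show $EF^2\le1$.

*Step 2: no cap.* Let $A_0$ and $F_0$ be defined with $g_0$ in place of $g$, and let $M_t=\exp(-te_2-\kappa t^2/2)$. Then $A_0=\int_0^\infty\Delta e^{-\Delta t}M_t\,dt$. Integration by parts gives
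$$\Delta(A_0-1)=\int_0^\infty\Delta e^{-\Delta t}\,\partial_tM_t\,dt .$$
Since $\partial_tM_t=-(e_2+\kappa t)M_t$,
$$F_0=\int_0^\infty\Delta e^{-\Delta t}\{\vartheta_1e_1-\vartheta_2(e_2+\kappa t)\}M_t\,dt .$$
Put $y=2tb_2+t^2$. Because $\kappa=1+2r$, we have $EM_t^2=e^{-y}$. Under the probability with density $M_t^2/EM_t^2$, the vector $(e_1,e_2+\kappa t)$ is normal with mean $(b_1,b_2+t)$ and variance $rI_2$. Therefore
$$\begin{aligned}E\bigl[\{\vartheta_1e_1-\vartheta_2(e_2+\kappa t)\}^2M_t^2\bigr]&=e^{-y}\bigl[r+\{\vartheta_1b_1-\vartheta_2(b_2+t)\}^2\bigr]\\&\le e^{-y}(r+|b|^2+y)\le e^{-y}(1+y)\le1 .\end{aligned}$$
As $\Delta e^{-\Delta t}$ is a probability density, Jensen's inequality gives $EF_0^2\le1$.

*Step 3: the cap.* Let $\nu=\beta\Delta+b_1$. Then
$$E(F^2\mid e_2)=\vartheta_1^2\{rA^2+(\nu A-\beta\Delta)^2\}.$$
This quadratic in $A$ is minimized at
$$\frac{\nu(\nu-b_1)}{r+\nu^2}\le1+\frac{|b_1|}{2\sqrt r}\le\frac32 .$$
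If $\Delta\ge1/4$, the cap lowers $A_0$ to $6\Delta\ge3/2$ whenever it binds. Hence $EF^2\le EF_0^2\le1$.

If $\Delta<1/4$, then $|A-1|\le1$. By Minkowski's inequality,
$$\{Eg_0(\Delta+e_2)^2\}^{1/2}\le\int_0^\infty e^{-y/2}dt\le\sqrt{2\pi}\,\exp(1/4).$$
Using Cauchy–Schwarz in (9), the independence of $e_1$ and $e_2$, and $Ee_1^2\le1$, we get
$$EF^2\le EA^2+\Delta^2\le\Delta^2\{2\pi\exp(1/2)+1\}<1 .$$

(ii) We use the method of Hodges and Lehmann (1951). Suppose an estimator meets the bound everywhere. For large $x$ take $\tau_D=x\pm1$ and $b_2=\mp1$. Both choices give the same law of $\xi$, indexed by $\theta=\mu_1$. Let $u(\theta)$ be the mean of the estimator, and let dots denote derivatives. The Cramér–Rao inequality gives
$$\dot u^2+(u-\theta/\tau_D)^2\le\tau_D^{-2}+\tfrac{13}{12}\theta^2\tau_D^{-4}.$$
Substitute $\theta=x^{1/2}t$ and $u=x^{-1/2}t+x^{-3/2}\zeta(t)$, so that $\dot u^2\ge x^{-2}+2x^{-3}\dot\zeta$. Multiplying by $x^3$ yields
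$$2\dot\zeta+\zeta^2\pm2\{t+o(1)\}\zeta\pm2\le t^2/12+o(1).$$
The $o(1)$ terms do not involve $\zeta$ and vanish uniformly on $|t|\le4$ as $x\to\infty$.

Use the upper signs on $|t|\le1$ and the average of the two inequalities elsewhere. Multiply by $\phi^2$, where $\phi(t)=\min\{1,(4-|t|)/3\}$, and integrate over $[-4,4]$. Let $\chi=1_{[-1,1]}$. Integrating the first term by parts and completing the square in $\zeta\phi$ gives
$$2\int\chi\phi^2-\int(\chi t\phi-2\dot\phi)^2\le\frac1{12}\int t^2\phi^2+o(1).$$
The left side is $4-10/3=2/3$. Since $\int t^2\phi^2=112/15<8$, this is a contradiction. ∎

For the proof of Theorem 3, let $\mathcal G$ be generated by the pilot sample and $X_1,\dots,X_n$. Let $\hat\Xi$ be the matrix $\Xi$ computed from $\hat\Omega_n$. Put
$$e_n=\hat\Xi(\hat\mu-\mu)1_{\mathcal E},\qquad b_n=E(e_n\mid\mathcal G).$$

**Lemma 1.** *Take any sequence $P_n$ in $\mathcal P(\bar J)$ in case (S), or in $\mathcal P$ with $\bar J=1$ in case (H). Then:*

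*(a) $P_n(\mathcal E^c)\le C\exp(-n^r/C)$;*

*(b) $|b_n|^2\le(1-r)\bar J+o_p(1)$;*

*(c) the law of $e_n-b_n$ given $\mathcal G$ converges weakly in probability to $N(0,rI_2)$;*

*(d) $E|e_n|^6=O(1)$.*

**Proof.** The pilot estimates lie in a fixed compact set. Hence $n\hat h_{jk}\asymp n^r$, $\|\hat\Xi\|\asymp n^{r/2}$, and $\hat v_{jk}$ and $\hat a_{jk}$ are bounded, all with nonrandom constants. Fix $(j,k)$, write $h=\hat h_{jk}$ and $w_i=w_{ijk}$, and condition on the pilot sample.

Let $\phi$ be measurable, bounded and exponentially decaying. The average $(nh)^{-1}\sum_i\phi(u_i)$ has mean $f_0\int\phi+o(1)$. Its terms and its variance are $O(n^{-r})$. By Bernstein's inequality, it differs from its mean by more than $t$ with probability at most $2\exp\{-n^r\min(t,t^2)/C\}$. This gives $\hat\Gamma_{jk}-f_0\Gamma=o_p(1)$ and (a). It also shows that $U=(nh)^{-1}\sum_i\exp(-cu_i)$ has bounded moments of every order, for any fixed $c>0$.

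For a small $c>0$, on $\mathcal E$,
$$|w_i|(1+u_i)^s\le C(nh)^{-1}\exp(-2cu_i).\tag{10}$$
The same averages give $nf_0h\sum_iw_i^2\to r\gamma$ in probability. They also give, for each $u$,
$$\bar K_{jk}(u):=\sum_{i:\,u_i>u}w_i\frac{(u_i-u)^{s-1}}{(s-1)!}\ \to\ \bar K(u)\quad\text{in probability}.$$
By (10), $|\bar K_{jk}(u)|\le CU\exp(-cu)$ on $\mathcal E$. Uniform integrability and dominated convergence then show that $\|\bar K_{jk}-\bar K\|_1$ and $\|\bar K_{jk}-\bar K\|_2$ are $o_p(1)$.

The weights reproduce polynomials of degree below $s$ exactly, and $\sum_k\hat v_{jk}\hat a_{jk}'=I_2$. By Taylor's formula, the conditional bias of $\hat\mu$ is the vector $b$ in (6), with hats and with these $\bar K_{jk}$. Now (5) and (6) give (b) and $E|b_n|^6=O(1)$.

For the noise, Assumption 1(ii) gives
$$\hat a_{jk}'\Sigma_j(|X_i|)\hat a_{jl}=1\{k=l\}+O(\|\hat\Sigma_j-\Sigma_j\|+|X_i|^\alpha).$$
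By (10) and the consistency of the pilot estimates, the four fitted intercepts have conditional covariance matrix $\mathrm{diag}(r\hat\omega_{jk})+o_p(n^{-r})$. Hence $\mathrm{Var}(e_n\mid\mathcal G)\to rI_2$ in probability.

Given $\mathcal G$, $e_n-b_n$ is a sum of independent errors multiplied by matrices of norm $O(n^{-r/2})$. The sum of their squared norms is at most $C$ times the sum of the four variables $U$. With Assumption 1(iii), Lyapunov's theorem gives (c), and Rosenthal's inequality completes (d). ∎

**Proof of Theorem 3.** We first extend $F$ in (9). For $x>0$,
$$0\le1-xg_0(x)=\int_0^\infty xe^{-tx}(1-e^{-\kappa t^2/2})\,dt\le\kappa/x^2 .$$
In particular $g(x)=g_0(x)\le1/x$ for $x\ge1$. If $\Delta>2+2|e_2|$, then $x=\Delta+e_2\ge\Delta/2\ge1$. In that case $A\le2$ and
$$\Delta(A-1)=\Delta\{xg(x)-1\}-e_2A,\qquad \Delta|xg(x)-1|\le4\kappa/\Delta .$$
If $\Delta\le2+2|e_2|$, we use $A\le6\Delta$. Together these give
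$$|F(e,\Delta,\vartheta)|\le C(1+|e|^2).\tag{11}$$
They also show that $F$ extends continuously to all $\Delta\in[0,\infty]$ and all unit vectors $\vartheta$ with $\vartheta_1\ge0$, with $F(e,\infty,\vartheta)=\vartheta_1e_1-\vartheta_2e_2$. By Theorem 2(i) and dominated convergence, for $Z\sim N(0,I_2)$,
$$EF(b+\sqrt rZ,\Delta,\vartheta)^2\le1\tag{12}$$
on this whole compact set, whenever $|b|^2\le1-r$.

Take any sequence $P_n\in\mathcal P$. Since $\tau_D\le1$ and $\ell'\Omega_n\ell\ge n^{-r}(1+\tau^2)/C$, the normalized loss outside $\mathcal E$ is at most $Cn^r$. By Lemma 1(a), this event contributes $o(1)$. On $\mathcal E$, (9) gives
$$\frac{(\hat\tau-\tau)^2}{\mathcal R_n}=\frac{\ell'\hat\Omega_n\ell}{\ell'\Omega_n\ell}\,F(e_n,\hat\Delta,\hat\vartheta)^2,$$
where $\hat\Delta$ and $\hat\vartheta$ are computed from $\hat\Omega_n$ and are $\mathcal G$-measurable. By (1), the first factor is bounded and tends to one in probability.

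By Lemma 1(b)–(c) and compactness, every subsequence has a further subsequence along which
$$(b_n,\hat\Delta,\hat\vartheta,e_n-b_n)\ \Rightarrow\ (b,\Delta,\vartheta,\sqrt rZ).$$
Here $Z$ is independent of $(b,\Delta,\vartheta)$, and $|b|^2\le1-r$. By (11) and Lemma 1(d), the losses on $\mathcal E$ are uniformly integrable. The normalized risk therefore converges to $EF(b+\sqrt rZ,\Delta,\vartheta)^2$, which is at most one by (12). This proves (i).

For (ii), the same argument has $\Delta=\infty$ and $|b|^2\le(1-r)\bar J$. The limit is $r+E(\vartheta_1b_1-\vartheta_2b_2)^2\le r+(1-r)\bar J$. ∎

**Proof of Theorem 4.** Compute all quantities of Section A at $P_0$, and let $\bar q_j=q_j/\sqrt{\mathcal IQ}$. Define
$$S_n=\sum_j1\{0<jX\le1\}\,\bar q_j(|X|)'\Sigma_j^{-1}\{W-m_j(0)\},\qquad dP_{n,\theta}=(1+\theta S_n)\,dP_0 .$$
We have $E_0(S_n\mid X)=0$ and $|S_n|\le Cn^{-r/2}$. For fixed $\theta$ and large $n$, $P_{n,\theta}$ is therefore a law in $\mathcal N$. It keeps $D$ binary and keeps the law of $X$. Its conditional means are $m_j(0)+\theta\bar q_j(x)$.

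Its conditional variances are fixed quadratic polynomials in $\theta\bar q_j(x)$. Moreover,
$$|\bar q_j(x)-\bar q_j(0)|\le Cn^{-r/2}\min(1,n^{1-r}x)=o(1)\,x^\alpha .$$
So Assumptions 1 and 2 hold for large $n$. By (8), Assumption 3 holds for $|\theta|\le\bar\theta$, where $\bar\theta^2=r/(1-r)$ in case (S) and $\bar\theta^2=3$ in case (H). In case (S), $J\le\theta^2/\bar\theta^2$ for every $\theta$.

By (7), $nE_0S_n^2\to1$. Since $S_n\to0$ uniformly, the log likelihood ratio of the sample is $\theta Z_n-\theta^2/2+o_p(1)$ under $P_0$, with $Z_n\Rightarrow N(0,1)$. Also by (7),
$$\tau(P_{n,\theta})-\tau(P_0)=\theta\sqrt{Q/\mathcal I}\,\big/\,\tau_D(P_{n,\theta}).$$
Put $\tilde\theta_n=\tau_D(P_0)\{\tilde\tau_n-\tau(P_0)\}\sqrt{\mathcal I/Q}$. As $\mathcal R_n(P_{n,\theta})/\mathcal R_n(P_0)\to1$, the normalized loss under $P_{n,\theta}$ is
$$\{1+o(1)\}\{\tilde\theta_n-\theta+o(1)\}^2/\mathcal I,$$
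with nonrandom $o(1)$ terms.

Pass to a subsequence attaining the lower limit in (i), which we may assume finite. Then $(\tilde\theta_n,Z_n)$ is tight under $P_0$ and converges along a further subsequence. By Le Cam's third lemma, $\tilde\theta_n$ converges in law under every $P_{n,\theta}$. Such limit laws are the laws of a randomized estimator based on one $N(\theta,1)$ observation (van der Vaart, 1998, Theorems 9.3 and 9.4). Let $R(\theta)$ be its MSE. By Fatou's lemma, $R(\theta)/\mathcal I$ is at most the lower limit of the normalized risk at $P_{n,\theta}$ along this subsequence.

Every estimator of a unit-variance normal mean satisfies
$$\sup_{|\theta|\le\bar\theta}R(\theta)\ge\frac45\cdot\frac{\bar\theta^2}{1+\bar\theta^2}$$
(Donoho, Liu and MacGibbon, 1990). Dividing by $\mathcal I$ gives $4/5$ in case (S) and $\frac45\cdot\frac34\cdot\frac56=\frac12$ in case (H). This proves (i).

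Under the hypothesis of (ii), $R(\theta)\le rC_0\{r+(1-r)\theta^2/\bar\theta^2\}$ for all $\theta\neq0$. Integrate this against the $N(0,\bar\theta^2)$ prior, whose Bayes risk is $\bar\theta^2/(1+\bar\theta^2)=r$. We obtain $r\le rC_0$. ∎

## C Pilot Estimates

Let $t_0=n_0^{-1/2}$. Estimate $f_0$ by the fraction of pilot observations with $|X_i|\le t_0$, divided by $2t_0$. Estimate $\Sigma_j$ by the residual covariance from a least squares regression of $W_i$ on $p(|X_i|)$, using the pilot observations with $0<jX_i\le t_0$. Use $I_2$ if there are none. Finally, truncate $\hat f_0$ and the eigenvalues of $\hat\Sigma_j$ to $[1/L,L]$.

These estimates are consistent along every sequence in Lemma 1. Each window contains of order $n_0^{1/2}$ observations, with probability tending to one. On the window, $m_j$ differs from a polynomial of degree below $s$ by $O(t_0^{1/2})$. The regression removes that polynomial exactly and changes the errors' sum of squares and cross-products by $O_p(1)$. Chebyshev's inequality and Assumption 1 then give the claim.
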